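# A Polynomial-Time Approximation Scheme for the Assembly Problem with Dynamic Demand and Stationary Costs

Claude

*Autonomous unpublished manuscript*

We study uncapacitated lot sizing in a multistage assembly system. One end product is built from a tree of components, and its demand, which is known but changes from period to period, must be met without back orders. Each item has a fixed ordering cost and a linear echelon holding cost, both constant over time. To our knowledge, the best published performance guarantee for this problem is 2, obtained by Roundy in 1993 and extended to general holding costs by Levi, Roundy, and Shmoys in 2006.

We give a deterministic polynomial-time approximation scheme. It places no restriction on the depth or the degrees of the tree, on the demands, or on how the costs of different items compare. The scheme also applies when each item's holding rate varies over time within a constant factor. Some restriction on the rates is needed: with arbitrary time-dependent rates, even two-level systems have no approximation scheme unless P = NP.

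*Key words:* approximation schemes; assembly systems; dynamic lot sizing; inventory models

## 1. Introduction

The *multistage assembly problem* asks when to produce each component of a product whose demand varies over time. There are $N$ items, arranged in an in-tree rooted at item 1. Each item $i\ne1$ is used to build a single successor $\sigma(i)$. Item 1 faces demands $d_1,\dots,d_T$, which must be met on time. We may assume that $d_1>0$ and $T\ge2$. Every order of item $i$ costs $K_i$. A unit of item $i$ that is ordered in period $s$ for the demand of period $t\ge s$ incurs the echelon holding cost $h^i_{st}$, where $h^i_{tt}=0$. The data are nonnegative integers written in binary.

Some optimal policy orders an item only when its inventory is zero and its successor is also ordered (Crowston and Wagner [6]; see also Levi et al. [9, §5.1]). We therefore define a *policy* to be a family of sets of periods with $1\in S_i\subseteq S_{\sigma(i)}$. Item $i$ serves each demand $d_t$ from its latest order in or before period $t$. We write OPT for the least total ordering and holding cost of a policy.

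In the classical model, $h^i_{st}=(t-s)h_i$. More generally, we call the holding costs *$\gamma$-linear* if there are numbers $h_i\ge 0$ with

$$h_i\ \le\ h^i_{st}-h^i_{s+1,t}\ \le\ \gamma h_i\qquad\text{for all } i \text{ and all } s<t. \tag{1}$$

The classical model is the case $\gamma=1$. A larger $\gamma$ allows, for example, a different seasonal pattern of holding rates for every item.

Our main result, Theorem 4.1, is that for every fixed $\gamma$ and $\varepsilon>0$, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in polynomial time. Theorem 5.1 shows that the restriction on the holding rates cannot simply be removed.

The single-item problem and the serial problem are solvable in polynomial time (Wagner and Whitin [16], Zangwill [17]). For general trees, Crowston and Wagner [6] gave a dynamic program that is linear in $N$ and exponential in $T$. Joneja [8] gave a heuristic with a constant guarantee, and Roundy [13] obtained the guarantee 2. Levi et al. [9] matched this bound with a primal-dual algorithm that allows arbitrary monotone holding costs. They showed that this larger problem contains the joint replenishment problem (JRP), and left open whether the problem with traditional holding costs is NP-hard. We do not settle exact solvability. We do separate the two problems: the JRP is APX-hard (Nonner and Souza [11], Bienkowski et al. [3]), whereas the classical assembly problem has an approximation scheme.

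The earlier guarantees below 2 that we know of for branching systems concern two-level trees, where JRP algorithms apply. Bienkowski et al. [4] give a 1.791-approximation for the JRP. Federgruen and Tzur [7] obtain near-optimal solutions when costs and demands are bounded by constants. For stationary demand, Segev [15] gave a quasi-polynomial-time scheme, and Nonner and Sviridenko [12] gave an efficient polynomial-time scheme.

Several of our tools are known. The grouping of items into clusters comes from Maxwell and Muckstadt [10] and Roundy [13]. Cutting the horizon at the price of extra orders appears in Bitran et al. [5] and in [7]. We also use the shifting argument of Baker [2], portals in the sense of Arora [1], and the dynamic program of [6]. Our tolerance functions resemble the local feature size used in mesh generation (Ruppert [14]). The new ingredient is a hierarchy of partitions of the cumulative demand curve that adapts to time and to demand simultaneously, together with a bound on how fast it grows.

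In §2 we outline the method and simplify the input. In §3 we construct and analyze the hierarchy. The approximation scheme is in §4, and the hardness result is in §5. We close with some open questions.

## 2. A decomposition framework

We first describe the method informally. The dynamic program of [6] takes polynomial time if orders are confined to $O(\log T)$ candidate positions. We would like to divide the instance into subproblems of this size. Cutting the horizon is not enough, because an interval containing a few orders of a remote component may contain very many orders of the end product. The tree must be cut as well, and with dynamic demand the right place to cut it changes over time.

Cutting the tree at an edge $(i,\sigma(i))$ creates a difficulty: the orders of $i$ must later be moved onto orders of $\sigma(i)$. Suppose that an order of $i$ can be moved cheaply either backward over $\alpha$ periods or forward over $\beta$ units of demand. If $\sigma(i)$ has no order in this range, then it holds more than $\beta$ units for more than $\alpha$ periods. When $\alpha\beta$ is large compared with its ratio of ordering cost to holding cost, we can afford to forbid this. Our hierarchy supplies such tolerances $\alpha$ and $\beta$ everywhere, while keeping the number of candidate positions in each subproblem logarithmic.

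Fix an integer $M\ge\max\{8,\gamma\}$. The relative error will be $O(\gamma/M)$. All constants hidden by $O(\cdot)$ are absolute.

We may assume that all $K_i$ and $h_i$ are positive rationals. Indeed, if every $K_i$ is zero, then ordering in every period is optimal. Otherwise $\mathrm{OPT}\ge1$, and we add $1/(MNT(1+\sum_t d_t))$ to each $K_i$, each $h_i$, and each difference in (1). This preserves (1) and raises the cost of any policy by at most $1/M$.

### 2.1. Clusters

Write $K(Q)=\sum_{i\in Q}K_i$ and $h(Q)=\sum_{i\in Q}h_i$. Choose a subtree $Q$ containing the root that minimizes $K(Q)/h(Q)$. Call it a *cluster*, and give each $i\in Q$ the *ratio* $\theta_i=K(Q)/h(Q)$. Delete $Q$ and repeat on each remaining tree. A minimizer can be found in polynomial time by binary search on $\theta$, since one pass through the tree minimizes $K(Q)-\theta h(Q)$.

Adjoining a neighboring cluster to $Q$ cannot lower its ratio, so $\theta_i\ge\theta_{\sigma(i)}$. Moreover, if $f(i)\le f(\sigma(i))$ along every edge inside $Q$, then

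$$\sum_{i\in Q}(K_i-\theta_ih_i)f(i)\ \ge\ 0. \tag{2}$$

To see this, write $f$ as a constant plus a nonnegative combination of indicators of subtrees containing the root of $Q$. The constant contributes zero, and each indicator contributes a nonnegative amount by the choice of $Q$.

Let $H(S)$ be the holding cost of an order set $S$ at rate 1 per unit per period. Put $g_i=h_i+K_i/\theta_i$.

**Lemma 2.1.** *Let $(S_i)$ be a policy.*

*(a) The sum $\sum_i g_i(\theta_i|S_i|+H(S_i))$ is at most twice its cost.*

*(b) For any period $t$, adding $t$ to every $S_i$ with $\theta_i\le d_t$ gives a policy of no greater cost.*

*Proof.* Applying (2) to $f(i)=|S_i|$ and to $f(i)=-H(S_i)$ gives

$$\sum_i h_i\theta_i|S_i|\le\sum_iK_i|S_i|,\qquad \sum_i(K_i/\theta_i)H(S_i)\le\sum_ih_iH(S_i).$$

Together with (1), these imply (a).

In (b), the sets remain nested because the ratios are monotone. Consider a cluster of ratio at most $d_t$, and let $Q'$ be the set of its items with $t\notin S_i$. Taking $f$ to be minus the indicator of $Q'$ gives $K(Q')\le d_th(Q')$. Each $i\in Q'$ saves at least $d_th_i$ in holding cost. □

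### 2.2. Bounding the demands

Call an instance, with its clusters, *normalized* if its demands are integers and all its ratios are at least 1. Here we allow $d_1=0$, but still require every item to be ordered in period 1.

**Lemma 2.2.** *Suppose that normalized instances with demands at most $(MT^2)^{M+1}$ can be approximated within a factor $c$. Then every instance can be approximated within a factor $c(1+1/M)+\gamma/M$, using at most $2MN$ calls to that algorithm and polynomial additional time.*

*Proof.* Let $R=MT^2$, and let the *rank* of item $i$ be $\lfloor\log_R\theta_i\rfloor$. We try each offset $r\in\{1,\dots,M\}$. For each integer $e\equiv r\pmod M$, let $I_e$ consist of the items of ranks $e-1,\dots,e+M-1$, with demands

$$d^e_t=\min\{R^{e-1}\lfloor d_t/R^{e-1}\rfloor,\ R^{e+M}\}.$$

We say that $I_e$ *owns* its items of rank at least $e$. Every item has exactly one owner.

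The items of $I_e$ form a forest of whole clusters. When demand is measured in units of $R^{e-1}$, each tree of this forest is a normalized instance with demands at most $R^{M+1}$. An item belongs to two of the instances for only one offset, and $d^e_t\le d_t$. Restricting an optimal policy therefore shows that $\sum_e\mathrm{OPT}(I_e)\le(1+1/M)\mathrm{OPT}$ for some offset.

Solve each tree approximately. Postpone every order in a period $t>1$ with $d^e_t=0$ to the next period with positive demand, or delete it if there is none. Then apply Lemma 2.1(b) in $I_e$ to all periods. Neither step increases the cost. Let $S_i$ be the union of the one or two order sets obtained for item $i$.

These sets are nested. Suppose that $i$ orders in period $t>1$ in $I_e$, so that $d_t\ge R^{e-1}$. If $\sigma(i)$ is in $I_e$, it also orders in period $t$. Otherwise $\theta_{\sigma(i)}<R^{e-1}$, and its owner $I_{e'}$ has $e'<e$. Then

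$$d^{e'}_t\ge\min\{R^{e-1},R^{e'+M}\}>\theta_{\sigma(i)},$$

so $t\in S_{\sigma(i)}$.

Finally, we restore the true demands. An item $i$ owned by $I_e$ orders in every period with $d^e_t=R^{e+M}$. In all other periods, $d_t-d^e_t<R^{e-1}$. Its holding cost thus grows by at most $\gamma h_iT^2R^{e-1}\le\gamma h_i\theta_i/M$. The lemma follows because $\sum_ih_i\theta_i=\sum_iK_i\le\mathrm{OPT}$. □

Until Theorem 4.1, we consider only normalized instances.

### 2.3. The demand path

Form a sequence consisting of $d_1$ *demand steps*, one *time step*, $d_2$ demand steps, one time step, and so on. Its length is $n=T-1+\sum_td_t$, and we may assume $n\ge2$. The positions before, between, and after the steps are the *points* $0,\dots,n$. Let $\tau(x)$ and $\delta(x)$ count the time steps and demand steps before point $x$.

An *arc* is an interval $A=[a,b]$ of points with $a<b$. We put $\tau(A)=\tau(b)-\tau(a)$ and $\delta(A)=\delta(b)-\delta(a)$, and write $\Gamma=[0,n]$. Arcs are *nonoverlapping* if they share no step.

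A *pair* consists of a time step and a later demand step. A set of points *separates* the pair if it contains a point between the two steps. For item $i$, give the pair the weight $h^i_{st}-h^i_{s+1,t}$ if its time step leads from period $s$ to $s+1$ and its demand step belongs to period $t$.

Let $H(S;A)$ be the number of pairs inside $A$ that $S$ does not separate, and let $G_i(S;A)$ be their total weight for item $i$. We omit $A$ when $A=\Gamma$. The total number of pairs inside $A$ is denoted by $w(A)$. Clearly $w(A)\le\tau(A)\delta(A)$.

We now let a policy consist of sets of points with $\{0,n\}\subseteq S_i\subseteq S_{\sigma(i)}$, at cost

$$\sum_i\bigl(K_i\|S_i\|+G_i(S_i)\bigr),\qquad\text{where }\|S\|=|S|-1.$$

This is equivalent to the original problem. In one direction, replace period $s$ by the first point with $\tau=s-1$. In the other, replace each point $x<n$ by period $\tau(x)+1$. Both replacements preserve nestedness and do not increase the cost. Lemma 2.1(a) holds for these policies, with $\|S_i\|$ in place of $|S_i|$, by the same proof.

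Let $\nu(A,\lambda)$ be the largest number of nonoverlapping subarcs of $A$ that each have $w\ge\lambda$. It can be computed greedily. Grouping consecutive subarcs in twos shows that

$$\nu(A,\lambda/2)\le2\nu(A,\lambda)+1. \tag{3}$$

Let $P(A,\theta)$ be the maximum of $\sum_j\min\{w(A_j),\theta\}$ over families of nonoverlapping subarcs $A_j$ of $A$. This function is superadditive in $A$, and $P(A,\theta)\ge\lambda\,\nu(A,\lambda)$ whenever $\lambda\le\theta$.

Put $Z(\theta)=\theta+P(\Gamma,\theta)$. For any order set $S$, each $A_j$ either has a point of $S$ in its interior or contributes $w(A_j)$ to $H(S)$. Hence $Z(\theta)\le\theta\|S\|+H(S)$. If $(S_i^*)$ is an optimal policy, Lemma 2.1(a) gives

$$\sum_ig_iZ(\theta_i)\le2\,\mathrm{OPT},\qquad\sum_ig_iH(S^*_i)\le2\,\mathrm{OPT}. \tag{4}$$

## 3. The hierarchy of cells

The construction in this section depends only on the demands and on $M$. Let $2^q$ be the least power of 2 exceeding $n^2$, and set

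$$\eta=M^{-2},\qquad\kappa=M^{-6},\qquad\Lambda=q+M+1.$$

For each *stage* $k=0,\dots,\Lambda$, we divide $\Gamma$ into nonoverlapping arcs called *cells*, with each stage refining the previous one. A stage-$k$ cell $C$ has a *level* $\lambda_k(C)$. In stages 0 and 1 the only cell is $\Gamma$, with levels $\infty$ and $2^q$, respectively. For $k\ge1$, every cell will satisfy

$$\nu(C,\lambda_k(C))<4M. \tag{5}$$

**Tolerances.** Suppose that stage $k\ge1$ has been constructed, and consider a cell $C$ of level $\lambda$. Starting at its left end, find the first point $y$ at which the traversed arc has $w\ge\lambda$. Mark $y-1$ and $y$, and repeat from $y$. The marked points and the two ends of $C$ are its *anchors*. By (5), there are at most $8M$ anchors. Every arc between consecutive anchors has $w<\lambda$.

For real $s$, define

$$\alpha_k(s)=\min\Bigl\{n,\ \min_{C,y}\Bigl(\frac{\lambda_k(C)}{\delta(C)}+|s-\tau(y)|\Bigr)\Bigr\},\qquad
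\beta_k(s)=\min\Bigl\{n,\ \min_{C,y}\Bigl(\frac{\lambda_k(C)}{\tau(C)}+|s-\delta(y)|\Bigr)\Bigr\}. \tag{6}$$

Here $C$ ranges over the stage-$k$ cells, $y$ ranges over the anchors of $C$, and terms with denominator zero are omitted. Both functions are positive and 1-Lipschitz.

For a point $x$, we abbreviate $\alpha_k(\tau(x))$ to $\alpha_k[x]$ and $\beta_k(\delta(x))$ to $\beta_k[x]$. The *tolerance interval* of $x$ is

$$J_k(x)=\{y\le x:\tau(x)-\tau(y)\le\eta\alpha_k[x]\}\ \cup\ \{y\ge x:\delta(y)-\delta(x)\le\eta\beta_k[x]\}.$$

**The next stage.** Call a point $x$ *$\lambda$-live* if $\kappa\alpha_k[x]\beta_k[x]<\lambda$. Call an arc *$\lambda$-safe* if $\lambda\le1$ or none of its interior points is $\lambda$-live. To construct stage $k+1$, we process each stage-$k$ cell $C$ at level $\lambda_k(C)/2$. An arc $A=[a,b]$ is processed at level $\lambda$ as follows.

*Case 1.* If $\nu(A,\lambda)<4M$ and $A$ is $\lambda$-safe, then $A$ becomes a stage-$(k+1)$ cell of level $\lambda$.

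*Case 2.* If $\nu(A,\lambda)<4M$ and $A$ is not $\lambda$-safe, then process $A$ at level $\lambda/2$.

*Case 3.* If $\nu(A,\lambda)\ge4M$, choose $a<y_1<y_2<y_3<b$ so that each of the four resulting arcs has $\nu(\cdot,\lambda)\ge M$. *Split* $A$ by the applicable rule below, and process each part at level $\lambda$.

(a) If $[y_1,y_3]$ contains a $\lambda$-live point, cut $A$ at one such point.

(b) Otherwise, let $a'$ be the last $\lambda$-live point in $(a,y_1)$, or $a$ if there is none. Let $b'$ be the first $\lambda$-live point in $(y_3,b)$, or $b$ if there is none. Divide $A$ into the *middle parts* $[a',y_2]$ and $[y_2,b']$ and the *side parts* $[a,a']$ and $[b',b]$. A side part of length zero is omitted.

The new endpoints made by a split are *cuts of level $\lambda$*. We give the points $0$ and $n$ level $\infty$.

The construction takes time polynomial in $n$ and $M$, and Case 1 ensures (5). We record four immediate properties.

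* **(P1)** A split at level $\lambda$ makes at most three cuts. At least two of its parts have $\nu(\cdot,\lambda)\ge M$, and only side parts can fail to have this property.
* **(P2)** If $A$ is processed at level $\lambda$, or is a cell of level $\lambda$, then its ends have level at least $\lambda$. Every cut ever made in its interior has level at most $\lambda$.
* **(P3)** If $A$ is processed at level $\lambda$, then $\nu(A,\lambda)<8M$. This follows from (3) and (5).
* **(P4)** For $k\ge1$, all stage-$k$ levels lie between $2^{1-k}$ and $2^{q+1-k}$.

For a point $x<n$, let $\lambda_k(x)$ be the level of the stage-$k$ cell $[a,b]$ with $a\le x<b$. Then $\lambda_{k+1}(x)\le\lambda_k(x)/2$.

### 3.1. Analysis of cutting and moving orders

Fix $\theta\ge1$. The cuts of level greater than $\theta$ divide $\Gamma$ into arcs, which we call *$\theta$-blocks*. By (P2), a cell of level greater than $\theta$ is a union of $\theta$-blocks, and any other cell lies inside one $\theta$-block.

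Thus, in each stage, a block either lies inside a cell of level greater than $\theta$, or is a union of cells of level at most $\theta$. The *stage of the block* is the first stage in which the second alternative holds. It lies between 1 and $q+1$, and the second alternative continues to hold in all later stages.

An item of ratio $\theta$ will order at the start of every $\theta$-block. We first show that these orders are few.

**Lemma 3.1.** *There are at most $3P(\Gamma,\theta)/(M\theta)$ cuts of level greater than $\theta$.*

*Proof.* Levels never increase along the recursion, so we can carry out just the splits of level greater than $\theta$. By (P1), each of them increases the number of current arcs with $\nu(\cdot,\theta)\ge M$ by at least one. At the end there are at most $P(\Gamma,\theta)/(M\theta)$ such arcs. Each split makes at most three cuts. □

Call a set $S$ *$\theta$-dense* if it contains all points of level greater than $\theta$, and every arc between consecutive points of $S$ has $w\le M^2\theta$.

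**Lemma 3.2.** *Let $k\ge1$ and $1\le\theta<\lambda_{k+1}(x)$. Then every $\theta$-dense set $S$ meets $J_k(x)$.*

*Proof.* If $x$ is the left end of its stage-$(k+1)$ cell, then $x\in S$ by (P2). Otherwise $x$ is interior to that cell. The cell is safe at its level, which exceeds 1, so $\kappa\alpha_k[x]\beta_k[x]\ge\lambda_{k+1}(x)>\theta$.

If $S$ missed $J_k(x)$, its consecutive points $y<x<z$ would satisfy

$$w([y,z])\ge(\tau(x)-\tau(y))(\delta(z)-\delta(x))>\eta^2\alpha_k[x]\beta_k[x]>M^2\theta.$$

This contradicts density. □

Next we bound the cost of moving orders within their tolerance intervals. Note that $\tau$ and $\alpha_k$ are constant on a demand step, and $\delta$ and $\beta_k$ are constant on a time step. Let $E_k(A)$ be the sum of $\alpha_k$ over the demand steps of $A$ plus the sum of $\beta_k$ over its time steps.

**Lemma 3.3.** *Suppose that $S'$ meets $J_k(x)$ for every $x\in S$ in the interior of $A$. Then at most $3\eta(H(S;A)+E_k(A))$ pairs inside $A$ are separated by $S$ but not by $S'$.*

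*Proof.* Only interior points separate pairs inside $A$, so we may assume that $S$ lies in the interior. For each $x\in S$ choose $x'\in S'\cap J_k(x)$, and put $S''=\{\min\{x,x'\}:x\in S\}$.

First pass from $S$ to $S''$. Consider a demand step $z$ of $A$, and let $x$ be the last point of $S$ before it. If there is no such point, no pair ending in $z$ is affected. Otherwise, a pair ending in $z$ can cease to be separated only if its time step lies between $\min\{x,x'\}$ and $x$. The number of such pairs is at most

$$\eta\alpha_k[x]\le\eta\bigl(\alpha_k[z]+\tau(z)-\tau(x)\bigr).$$

Here $\tau(z)-\tau(x)$ is the number of pairs ending in $z$ that $S$ does not separate. Summing over $z$, at most $\eta(H(S;A)+E_k(A))$ pairs cease to be separated.

Now pass from $S''$ to $S'$. Consider a time step $l$ of $A$ and the first point $x$ of $S''$ after it. If there is no such point, or if $x\in S'$, no pair starting with $l$ is affected. Otherwise $x\in S$ and $x'>x$, and the number of affected pairs is at most

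$$\eta\beta_k[x]\le\eta\bigl(\beta_k[l]+\delta(x)-\delta(l)\bigr).$$

These bounds sum to at most $\eta(H(S'';A)+E_k(A))$. By the first step, this is at most $\eta(1+\eta)(H(S;A)+E_k(A))$. Adding the two bounds proves the lemma. □

**Lemma 3.4.** *For each $\theta$-block $B$, let $k(B)\le\Lambda$ be at least the stage of $B$. Then*

$$\sum_BE_{k(B)}(B)\le16M\,Z(\theta).$$

*Proof.* Consider a stage-$k$ cell $C$ of level $\lambda$. In (6), use the preceding anchor for each demand step and the following anchor for each time step. Between consecutive anchors $y$ and $y'$, the distance terms of either kind sum to $w([y,y'])<\lambda$. Therefore

$$E_k(C)\le2\lambda+2(8M-1)\lambda=16M\lambda. \tag{7}$$

Fix a block $B$. For $k$ at least its stage, let $\Phi_k$ be the sum of the levels of the stage-$k$ cells in $B$. We prove by induction on $k$ that

$$\Phi_k\le\theta+4P(B,\theta)/M. \tag{8}$$

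This is clear if $B$ is a single cell. Otherwise, its cells are of three kinds.

*Cells that were already cells in stage $k-1$.* There are none if $k$ is the stage of $B$, because then $B$ lies inside one stage-$(k-1)$ cell. For larger $k$, their levels sum to at most $\Phi_{k-1}/2$.

*New cells that are not side parts.* By (P1), each such cell $C$ has $\nu(C,\lambda_k(C))\ge M$. Their levels sum to at most $P(B,\theta)/M$.

*New cells that are side parts.* Let $C$ be such a cell, created by a split at level $\lambda\ge\lambda_k(C)$. Let $W$ be the adjacent middle part of that split. Both ends of $C$ have level at least $\lambda$, and one of them is interior to $B$, so $\lambda\le\theta$. The common end of $C$ and $W$ has level $\lambda$, so (P2) gives $W\subseteq B$. Also, $P(W,\theta)\ge M\lambda$.

The arc $W$ has no $\lambda$-live interior point. Hence, during this stage, all its subarcs are processed at level $\lambda$ and no side part is created inside it. It follows that the arcs $W$ assigned to different cells $C$ are nonoverlapping. The levels of these cells therefore also sum to at most $P(B,\theta)/M$.

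The new cells contribute at most $2P(B,\theta)/M$ in total, which completes the induction. Combining (7), (8), and Lemma 3.1, we obtain

$$\sum_BE_{k(B)}(B)\le16M\Bigl(\theta+\frac{3P(\Gamma,\theta)}M+\frac{4P(\Gamma,\theta)}M\Bigr)\le16M\,Z(\theta).\qquad\square$$

### 3.2. Analysis of the size of the hierarchy

Define the *stage-$k$ length* of an arc $A=[a,b]$ by

$$L_k(A)=\int_{\tau(a)}^{\tau(b)}\frac{ds}{\alpha_k(s)}+\int_{\delta(a)}^{\delta(b)}\frac{ds}{\beta_k(s)}.$$

If $A$ is a union of stage-$k$ cells, let $N_k(A)$ be their number. These two quantities will control the number of candidate order positions. The next lemma is the reason that the running time is polynomial: each stage multiplies them by a factor that depends only on $M$.

**Lemma 3.5.** *Let $C$ be a stage-$j$ cell, and let $1\le j\le k\le\min\{j+M+1,\Lambda\}$. Then*

$$L_k(C)+N_k(C)\le M^{O(M)}\Lambda.$$

*Proof.* Call a term $\rho+|s-s_0|$ in (6) a *cone*. By (P4), every cone has $\rho\ge\rho_0:=2^{-\Lambda}/n$. The integral of its reciprocal over the coordinate range of $C$ is therefore $O(\Lambda)$.

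On that range, every cone belonging to a cell outside $C$ is at least $\rho_0$ plus the distance to the nearer end of the range. Thus the maximum of the reciprocals of all outside cones also has integral $O(\Lambda)$. Since $C$ has at most $8M$ anchors, $L_j(C)=O(M\Lambda)$. Also $N_j(C)=1$. It remains to prove, for $j\le k<\Lambda$, that

$$L_{k+1}(C)+N_{k+1}(C)\le M^{O(1)}\bigl(L_k(C)+N_k(C)+\Lambda\bigr). \tag{9}$$

We use the following consequence of the Lipschitz property. If $L=L_k(A)$, then $\ln\alpha_k$ and $\ln\beta_k$ each vary by at most $L$ along $A$. Hence, for $x,y\in A$,

$$\alpha_k[y]\le e^L\alpha_k[x],\quad\beta_k[y]\le e^L\beta_k[x],\quad\tau(A)\le Le^L\alpha_k[x],\quad\delta(A)\le Le^L\beta_k[x]. \tag{10}$$

*Step 1: grouping the new cells.* Follow each branch of the construction of stage $k+1$ inside $C$ until its arc is first safe at its current level $\lambda$. Call this arc a *host* of level $\lambda$, except that the two middle parts of a split of an unsafe arc together form one host. The hosts partition $C$.

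All further processing inside a host takes place at level $\lambda$. By (P3) and the counting argument of Lemma 3.1, it involves fewer than eight splits. So each host contains $O(1)$ new cells, all of level $\lambda$.

Call a host $A$ *exceptional* if it is a stage-$k$ cell of level $2\lambda$ and $\tau(A)\delta(A)<\lambda$. Such a host is not split. We claim that every other host contains a point $x$ with

$$\alpha_k[x]\beta_k[x]<2\lambda/\kappa. \tag{11}$$

There are three ways in which a host can arise.

* It is a stage-$k$ cell of level $2\lambda$ that is safe when first processed. Its left end $x$ is a stage-$k$ anchor, so $\alpha_k[x]\beta_k[x]\le(2\lambda)^2/(\tau(A)\delta(A))\le4\lambda$.
* It arises from Case 2. Then it contains a $2\lambda$-live point.
* It arises from a split of an unsafe arc. Each part in Case 3(a), and each side part, has a $\lambda$-live end. So does the union of the two middle parts, because the unsafe arc has a $\lambda$-live interior point outside $[y_1,y_3]$.

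This proves the claim.

*Step 2: counting the new cells.* Call an arc *heavy* if $w$ is at least its current level. Case 2 preserves heaviness, and every split produces at least two heavy parts. The number of splits is therefore at most the number of heavy stage-$(k+1)$ cells.

A host $A$ that contains a heavy cell is not exceptional. With $L=L_k(A)$, inequalities (10) and (11) give

$$\lambda\le\tau(A)\delta(A)\le2\lambda L^2e^{2L}/\kappa.$$

This forces $L\ge\sqrt\kappa/4$. Lengths add over the hosts, so

$$N_{k+1}(C)\le N_k(C)+O(M^3)\,L_k(C). \tag{12}$$

*Step 3: bounding the new length.* Consider a cone $\rho+|s-\tau(y)|$ of $\alpha_{k+1}$, where $y$ is an anchor of a new cell $C'$ in a host $A$, and $\rho=\lambda/\delta(C')$. Since $\alpha_k(s)\le\alpha_k[y]+|s-\tau(y)|$,

$$\int_{-\infty}^{\infty}\Bigl(\frac1{\rho+|s-\tau(y)|}-\frac1{\alpha_k(s)}\Bigr)^{+}ds\ \le\ 2\Bigl(\ln\frac{\alpha_k[y]}\rho\Bigr)^{+}. \tag{13}$$

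If $A$ is not exceptional, (10) and (11) give $\alpha_k[y]/\rho\le2e^{3L_k(A)}/\kappa$. If $A$ is exceptional, then $C'=A$ and $\alpha_k[y]\le2\lambda/\delta(A)+\tau(A)$, so $\alpha_k[y]/\rho\le3$. In both cases (13) is $O(L_k(A)+\log M)$. The same bound holds for the cones of $\beta_{k+1}$, with the coordinates exchanged.

Because $\alpha_k\le n$, the function $1/\alpha_{k+1}$ is bounded by the sum of $1/\alpha_k$, the integrands in (13) for all cones inside $C$, and the largest reciprocal of an outside cone. The analogous statement holds for $1/\beta_{k+1}$. Each host has $O(M)$ cones, so

$$L_{k+1}(C)\le L_k(C)+O(M)\bigl(L_k(C)+N_{k+1}(C)\log M\bigr)+O(\Lambda).$$

Together with (12), this proves (9). □

## 4. The assembly problem

The algorithm has two phases. The first solves a collection of small subproblems exactly, and the second merges their solutions into a policy. We run both phases for each offset $r\in\{1,\dots,M\}$ and keep the cheapest result.

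We use the slightly increased holding costs

$$F_i(S;A)=G_i(S;A)+\frac{g_i}M\,H(S;A).$$

Under $F_i$, every pair has weight between $h_i'$ and $\gamma h_i'$, where $h_i'=h_i+g_i/M\le2g_i$. Under the hypothesis of Lemma 3.3, we therefore have

$$F_i(S';A)\le(1+3\gamma\eta)F_i(S;A)+6\gamma\eta\,g_iE_k(A). \tag{14}$$

We will apply (14) to each item $i$ and each $\theta_i$-block, with $k$ at least the stage of the block. By Lemma 3.4 and (4), the additive terms then total at most

$$\sum_i6\gamma\eta\,g_i\cdot16M\,Z(\theta_i)\le\frac{192\gamma}M\,\mathrm{OPT}. \tag{15}$$

### 4.1. The subproblems

The *boundary stages* are $0,r,r+M,r+2M,\dots$, ending with the first that is at least $q+1$. The last one is at most $\Lambda-1$. There is a subproblem $\pi=(C,j,k)$ for every two consecutive boundary stages $j<k$ and every stage-$j$ cell $C=[a,b]$.

*Items.* The items of $\pi$ are those with $\theta_i<\lambda_j(C)$. If there are any, they form a subtree containing the root.

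*Portals.* Scan the points $x=a,\dots,b-1$. Make $x$ a *portal* if it is the left end of a stage-$(k+1)$ cell, or if the most recent portal is not in $J_k(x)$. Let $p(x)$ be the last portal at or before $x$. Then

$$p(x)\in J_k(x)\qquad\text{and}\qquad\lambda_{k+1}(p(x))=\lambda_{k+1}(x). \tag{16}$$

*Ordering costs.* Item $i$ *pays* at portal $p$ if $\theta_i\ge\lambda_{k+1}(p)$. Its orders at the other portals are free.

*Holding costs.* Let $\mathcal B_i(\pi)$ be the set of $\theta_i$-blocks inside $C$ whose stage lies in $(j,k]$. A block of stage greater than $j$ lies inside a stage-$j$ cell of level greater than $\theta_i$. Hence every $\theta_i$-block belongs to $\mathcal B_i(\pi)$ for exactly one $\pi$, and $i$ is an item of that subproblem. Item $i$ pays at every portal in the interior of such a block.

The subproblem is to choose sets of portals $X_i\subseteq X_{\sigma(i)}$, possibly empty, that minimize

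$$\sum_{i\text{ an item of }\pi}\Bigl(K_i\,\bigl|\{p\in X_i: i\text{ pays at }p\}\bigr|+\sum_{B\in\mathcal B_i(\pi)}F_i(X_i;B)\Bigr). \tag{17}$$

Let $(X_i^\pi)$ be an optimal solution, and let $\mathrm{opt}(\pi)$ be its value.

**Lemma 4.1.** *All subproblems can be solved in time $n^{M^{O(M)}}$ times a polynomial in the input size.*

*Proof.* Suppose that $x$ becomes a portal because the previous portal $p$ is not in $J_k(x)$. Then $\tau(x)-\tau(p)>\eta\alpha_k[x]$, so

$$L_k([p,x])\ge\int_{\tau(p)}^{\tau(x)}\frac{ds}{\alpha_k[x]+\tau(x)-s}>\ln(1+\eta).$$

The number $m$ of portals is thus at most $N_{k+1}(C)+L_k(C)/\ln(1+\eta)$. By Lemma 3.5, $m\le M^{O(M)}\log n$. When $j=0$, we apply that lemma to the stage-1 cell $\Gamma$.

Let $c_i(X_i)$ be the term of item $i$ in (17). Working from the leaves of the subproblem to the root, compute for every set $X$ of portals

$$V_i(X)=c_i(X)+\sum_{i':\,\sigma(i')=i}\ \min_{Y\subseteq X}V_{i'}(Y).$$

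Then $\mathrm{opt}(\pi)=\min_XV_1(X)$. This takes $O(N4^m)$ operations, in addition to the evaluations of the $c_i$. There are at most $n\Lambda$ subproblems. □

### 4.2. The merging phase

We construct the order sets starting at the root, treating each item after its successor. The set $S_i$ will be $\theta_i$-dense and contained in $S_{\sigma(i)}$.

*Step 1: moving orders.* Consider every subproblem $\pi=(C,j,k)$ containing $i$, and every $p\in X_i^\pi$ at which $i$ pays. We assign this order an *image* in $J_k(p)$.

* If $i$ is the root, the image is $p$.
* If $\sigma(i)$ pays at $p$, use the image already assigned to the order $p\in X^\pi_{\sigma(i)}$.
* Otherwise $\theta_{\sigma(i)}<\lambda_{k+1}(p)$. By Lemma 3.2, $S_{\sigma(i)}$ has a point in $J_k(p)$. Use that point.

Let $S_i^0$ consist of these images and all points of level greater than $\theta_i$. For $i\ne1$, we have $S_i^0\subseteq S_{\sigma(i)}$, because $\theta_i\ge\theta_{\sigma(i)}$ and $S_{\sigma(i)}$ is $\theta_{\sigma(i)}$-dense.

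*Step 2: adding orders.* Call a point *available* if it belongs to $S_{\sigma(i)}$. For the root, all points are available. Every arc between consecutive available points has $w\le M^2\theta_i$.

Consider consecutive points $a<b$ of $S_i^0$. Starting from $z_0=a$, let $z_{l+1}$ be the last available point in $(z_l,b]$ with $w([z_l,z_{l+1}])\le M^2\theta_i$, and stop on reaching $b$. Adding all these points, for all such $a$ and $b$, gives a $\theta_i$-dense set $S_i$.

The sets $(S_i)$ are nested, so they form a policy.

### 4.3. Analysis of the approximation scheme

We first compare the subproblems with an optimal policy, and then compare the merged policy with the subproblems.

**Lemma 4.2.** *For some offset $r$,*

$$\sum_iK_i+\sum_\pi\mathrm{opt}(\pi)\le(1+O(\gamma/M))\,\mathrm{OPT}.$$

*Proof.* Let $(S_i^*)$ be optimal. In a subproblem $(C,j,k)$ with $C=[a,b]$, take

$$X_i=\{p(x):x\in S_i^*,\ a\le x<b,\ x\ne0\}.$$

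These sets are nested, so they are feasible.

Consider an order $x\in S_i^*$ with $0<x<n$, and let $s$ be the first stage with $\lambda_s(x)\le\theta_i$. For consecutive boundary stages $j<k$, exactly one stage-$j$ cell $[a,b]$ has $a\le x<b$. By (16), the order can contribute an ordering cost to that subproblem only if

$$\lambda_{k+1}(x)\le\theta_i<\lambda_j(x),\qquad\text{that is,}\qquad j<s\le k+1.$$

So it contributes at most once, unless $s-1$ is a positive boundary stage, in which case it contributes at most twice. The latter happens for at most one offset. The orders at point 0 account for $\sum_iK_i$. For some offset, therefore, $\sum_iK_i$ and the ordering terms in (17) total at most $1+1/M$ times the optimal policy's ordering cost.

By (16), we may apply (14) with $S=S_i^*$ and $S'=X_i$ to each $B\in\mathcal B_i(\pi)$. Each $\theta_i$-block occurs once. By (15), the holding terms in (17) total at most

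$$(1+3\gamma\eta)\sum_i\Bigl(G_i(S_i^*)+\frac{g_i}MH(S_i^*)\Bigr)+\frac{192\gamma}M\,\mathrm{OPT}.$$

The second inequality in (4) completes the proof. □

**Lemma 4.3.** *For every offset, the merged policy costs at most*

$$\sum_iK_i+(1+3\gamma\eta)\sum_\pi\mathrm{opt}(\pi)+O(\gamma/M)\,\mathrm{OPT}.$$

*Proof.* Suppose that Step 2 inserts $z_1,\dots,z_m$ between $z_0=a$ and $z_{m+1}=b$. By the greedy choice, $w([z_{l-1},z_{l+1}])>M^2\theta_i$ for $l=1,\dots,m$. The arcs with odd $l$ are nonoverlapping, so $m\le2w([a,b])/(M^2\theta_i)$.

Since $K_i\le g_i\theta_i$, the orders added to item $i$ in Step 2 cost at most $2g_iH(S_i^0)/M^2\le g_iH(S_i^0)/M$. Adding orders does not increase holding cost. The cost of item $i$ is therefore at most

$$K_i\|S_i^0\|+F_i(S_i^0;\Gamma).$$

We bound the ordering terms first. The orders at point 0 cost $\sum_iK_i$. The images cost no more than the ordering terms of the optimal solutions to (17). By Lemma 3.1 and (4), the orders at cuts cost at most

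$$\sum_i\frac{3g_iP(\Gamma,\theta_i)}M\le\frac6M\,\mathrm{OPT}.$$

For the holding terms, $S_i^0$ contains the ends of all $\theta_i$-blocks, so $F_i(S_i^0;\Gamma)=\sum_BF_i(S_i^0;B)$. Let $B\in\mathcal B_i(\pi)$, where $\pi=(C,j,k)$. Item $i$ pays at every $p\in X_i^\pi$ in the interior of $B$, so $S_i^0$ meets $J_k(p)$. Thus (14) applies with $S=X_i^\pi$ and $S'=S_i^0$. Summing over items and blocks and using (15) proves the lemma. □

We can now prove the main result.

**Theorem 4.1.** *Let $\gamma\ge1$ and $0<\varepsilon\le1/2$. For the assembly problem on an arbitrary in-tree, with arbitrary demands, time-independent ordering costs, and $\gamma$-linear echelon holding costs, a deterministic algorithm finds a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time*

$$T^{(\gamma/\varepsilon)^{O(\gamma/\varepsilon)}}\cdot|I|^{O(1)},$$

*where $|I|$ is the binary input size. In particular, the assembly problem with stationary ordering costs and stationary linear holding costs has a polynomial-time approximation scheme.*

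*Proof.* By Lemmas 4.2 and 4.3, the algorithm approximates normalized instances within a factor $1+O(\gamma/M)$. Lemma 2.2 transfers this guarantee to all instances, using only normalized instances with $n\le(MT)^{O(M)}$. The hierarchy and the merging phase take time polynomial in $n$, $M$, and $|I|$. By Lemma 4.1, the total time is $T^{M^{O(M)}}|I|^{O(1)}$. Take $M=\lceil c\gamma/\varepsilon\rceil$ for a sufficiently large absolute constant $c$. □

## 5. Unrestricted holding rates

We now consider additive holding costs $h^i_{st}=\sum_{l=s}^{t-1}h^i_l$ with arbitrary nonnegative rates $h^i_l$. Levi et al. [9] embed the JRP in the assembly problem using holding costs that need not be additive. We show that, for the JRP with deadlines, additive costs suffice.

An instance of the *JRP with deadlines* has a joint ordering cost, an ordering cost for each item, and a list of windows $[a,b]$ for each item. An item must be ordered in each of its windows, and there are no holding costs. We use the result of Nonner and Souza [11] (see also [3]) that it is NP-hard to approximate this problem within some constant factor greater than 1.

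**Theorem 5.1.** *There is a constant $\xi>0$ such that the assembly problem with arbitrary item- and time-dependent holding rates, and binary-encoded data, is NP-hard to approximate within $1+\xi$. This holds for two-level trees with time-independent ordering costs.*

*Proof.* Fix a rational $0<\xi\le1$. Take a deadline instance with integer costs and $m$ windows. We may assume that every item has a window, and that all endpoints lie in $\{2,\dots,T\}$ with $T\le2m+1$. Let $\mathrm{OPT}_D$ be its optimal cost, and let $F$ be the sum of the joint cost and all item costs. We may assume $1\le F\le\mathrm{OPT}_D$.

Create a root with the joint ordering cost and zero holding rates, and make the given items its predecessors. Set $W=2TF+1$, $Q=\lceil2mW/\xi\rceil$, and $d_t=Q^t$. For each window $[a,b]$ of item $i$, add $WQ^{-b}$ to the rate $h^i_{a-1}$, starting from zero. All numbers have polynomial length, and a common scaling makes the costs integral.

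If item $i$ has no order in $[a,b]$, then it carries $d_b$ from period $a-1$ to period $a$, at a cost of at least $W$. If it has such an order, then it carries at most $\sum_{t<b}Q^t\le2Q^{b-1}$ units over that step. The term added for this window then costs at most $2W/Q\le\xi/m$. Hence the assembly instance satisfies

$$\mathrm{OPT}\le\mathrm{OPT}_D+F+\xi,$$

where $F$ pays for the orders in period 1.

Ordering everything in every period costs $TF$. A $(1+\xi)$-approximate policy therefore costs less than $W$, and so it meets every window. Deleting its orders in period 1 leaves a deadline schedule of cost at most

$$(1+\xi)(\mathrm{OPT}_D+F+\xi)-F\le(1+4\xi)\,\mathrm{OPT}_D.$$

For sufficiently small $\xi$, finding such a schedule is NP-hard. □

## 6. Conclusions

With time-independent ordering costs, the assembly problem can be approximated arbitrarily well whenever each item's holding rate varies by at most a constant factor, whatever the tree and the demands. With unrestricted rates, this is impossible already for two levels unless P = NP.

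The scheme is of theoretical interest only, since the exponent of $T$ is exponential in $1/\varepsilon$. We do not know whether a running time of the form $f(\varepsilon)|I|^{O(1)}$ is possible. It would also be interesting to treat product structures in which a component has several successors. Our merging phase moves each order onto an order of the item's unique successor, and it does not cover that case.
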